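# Privacy-Aware State Estimation Below the Precise-Privacy Threshold: Sharp Finite-Horizon Limits of Partial Encryption

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the largest mean-square error (MSE) that a memoryless, time-invariant linear scheme with $r$ encrypted scalars can impose on an eavesdropper in a prescribed direction at a prescribed time $k$. Upper and lower bounds are proved for all stabilizable and detectable linear Gaussian plants with nondegenerate noise. They agree up to constants under a rank condition, which holds, for example, when the measurement matrix has full column rank. Under this condition, consider a direction that involves a single real unstable Jordan chain, of length $d$ and modulus $\rho$, at depth $j$. For $\rho>1$ and $1\le r<j$, the optimum has order $\rho^{2k(1-(j-r)/d)}$, although each fixed design has bounded error. For $\rho=1$ and $1\le r<d$, it has order $(k/\ln k)^{2(d-j)+1}$. The leading constant is also determined for a longest chain with eigenvalue $1$. The designs attaining these rates deliberately miss the unstable mode by an amount tuned to $k$.

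**Index Terms:** State estimation, partial encryption, precise privacy, fundamental limits, Jordan chains.

## I. Introduction

A sensor that reports over an open network may be unable to encrypt all of its data. In partial encryption [2], [3], only some components of each message are encrypted. The basic question is how much estimation error a given number of encrypted components can force on an eavesdropper.

Hu, Liu, Shang, and Shu [1] introduced *precise privacy*, which requires the MSE in a confidential direction to tend to infinity. They showed that this happens exactly when the direction does not vanish on the unstable unobservable subspace of the plaintext. Their design hides the first $j$ vectors of a Jordan chain, where $j$ is the depth of the direction, and it can require encrypting every measurement. Observability blocking [4] rests on a similar exact criterion. Schemes that transmit innovations or use acknowledgments [5], [6] can be cheaper, but they need memory at the sensor and lie outside this model.

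The criterion of [1] does not say how large the error can be when the budget falls short. Nor does it say whether exact hiding is best at a given time. We address both questions within the model of [1]. The contributions are as follows.

- We bound the optimal directional MSE at time $k$ from both sides, for every plant and budget. Under a rank condition, the bounds have the same order (Theorem 1). For a real expanding chain of length $d$ and $r\ge1$, each scalar missing from the budget of [1] costs exactly a fraction $1/d$ of the exponent.
- Without a rank condition, two scalars keep the MSE of any protectable direction above any prescribed finite level from some time on (Corollary 1). Under the rank condition, the total-MSE rate of [1, Proposition 2] is optimal for expanding modes. For a real chain on the unit circle and $1\le r<d$, it improves from $k^{2r-1}$ to $(k/\ln k)^{2d-1}$ at the target time (Corollary 2).
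- For a direction involving one longest integrator chain and no other unstable chain, we obtain the exact leading constant under the rank condition (Theorem 2).

Two classical ideas underlie the constructions. Nonminimum-phase zeros limit the accuracy of optimal filters [7], [8], and a perturbed Jordan eigenvalue typically splits along scaled roots of unity [9]. The results in [7], [8] concern a fixed output map in steady state. Here the output map is optimized under a rank budget and varies with the horizon, so the converse must be uniform over all designs.

**Notations:** A bar denotes complex conjugation, and $e_a$ is a canonical basis vector. The norm of a polynomial is the Euclidean norm of its coefficients. We write $f\lesssim g$ if $f\le cg$ for all large $k$, where $c$ depends only on the plant, the direction, and the budget. We write $f\asymp g$ if $f\lesssim g\lesssim f$, and $f\sim g$ if $f/g\to1$.

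## II. Problem Formulation

### A. System Description

As in [1], the plant is
$$x(t+1)=Ax(t)+Bw(t),\qquad z(t)=Cx(t)+v(t),\tag{1}$$
with $x(t)\in\mathbb R^n$ and $z(t)\in\mathbb R^m$. The noise $[w;v]$ is white Gaussian with covariance $\Pi=\left[\begin{smallmatrix}Q&S\\S^{\mathrm T}&R\end{smallmatrix}\right]>0$. It is independent of $x(0)\sim\mathcal N(0,P(0))$, where $P(0)\ge0$. The pair $(A,B)$ is stabilizable, $(C,A)$ is detectable, and $A$ has spectral radius at least $1$.

Fix a complex Jordan basis of $A$, with real chains for real eigenvalues. Chain $i$ has eigenvalue $\lambda_i$ and vectors $\psi_{i,1},\dots,\psi_{i,d_i}$, where
$$(A-\lambda_iI)\psi_{i,a}=\psi_{i,a-1},\qquad\psi_{i,0}=0.$$
The chain is *unstable* if $\rho_i\triangleq|\lambda_i|\ge1$. The index $i$ is dropped when one chain is considered.

### B. Problems of Interest

The sensor encrypts the $m_{\mathrm c}$ scalars $L_{\mathrm c}z(t)$ and sends $L_{\mathrm e}z(t)$ in the clear. Both matrices are public, and the eavesdropper can use only the plaintext.

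**Definition 1.** For an integer $r\ge1$, an *$r$-design* is a real full-row-rank matrix $L_{\mathrm u}=[L_{\mathrm c};L_{\mathrm e}]$ with $m_{\mathrm c}\le r$ and
$$\operatorname{im}\big(R^{-1}[C,(BS)^{\mathrm T}]\big)\subseteq\operatorname{im}L_{\mathrm u}^{\mathrm T}.\tag{2}$$

Condition (2) describes the lossless transformations of [1, Theorem 1] and includes every invertible $L_{\mathrm u}$. For $\varphi\in\mathbb R^n$, define
$$\mathcal E(L_{\mathrm e},\varphi,k)\triangleq\operatorname{Var}\big(\varphi^{\mathrm T}x(k)\mid L_{\mathrm e}z(0),\dots,L_{\mathrm e}z(k-1)\big),$$
$$M_r(\varphi,k)\triangleq\sup_{r\text{-designs}}\mathcal E(L_{\mathrm e},\varphi,k).$$
The design may be chosen for the target time $k$, but the same matrix is used at every step.

**Definition 2.** Let $\mathbb I(\varphi)$ be the set of unstable chains on which $\varphi$ does not vanish. The *depth* of $\varphi$ in such a chain is $j_i\triangleq\min\{a:\varphi^{\mathrm T}\psi_{i,a}\ne0\}$. For each unstable chain, define:

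- $r_i\triangleq r$ if $\lambda_i$ is real, and $r_i\triangleq\lfloor r/2\rfloor$ otherwise;
- $h_i$, the largest dimension of an $A$-invariant subspace $V$ of the generalized eigenspace of $\lambda_i$ such that $\dim C(V+\bar V)\le r$.

The chain is *regular* if $h_i\le r_i$.

By [1, Proposition 5], precise privacy is possible with some budget exactly when $\mathbb I(\varphi)\neq\emptyset$. We call such a direction *protectable*. Regularity is the rank condition mentioned in Section I.

**Proposition 1.** *All unstable chains are regular if $C$ has full column rank. If each unstable eigenvalue has one chain and $r<m$, they are regular for almost every $C$.*

*Proof.* If $\dim(V+\bar V)\le r$, then $\dim V\le r_i$. This gives the first claim. In the second case there are finitely many subspaces $V$. Almost every $C$ satisfies $\dim C(V+\bar V)=\min\{m,\dim(V+\bar V)\}$ for all of them, and the same argument applies. ∎

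The results use the rate function
$$g(k;\rho,d,j,h)\triangleq\begin{cases}
1,&h=0,\\
\rho^{2k(1-(j-h)/d)},&\rho>1,\ 1\le h<j,\\
\rho^{2k}k^{2(\min\{h,d\}-j)},&\rho>1,\ h\ge j,\\
(k/\ln k)^{2(d-j)+1},&\rho=1,\ 1\le h<d,\\
k^{2(d-j)+1},&\rho=1,\ h\ge d.
\end{cases}$$
For $k\ge3$, it is nondecreasing in $h$ and nonincreasing in $j$.

## III. The Optimal Order of the Error

Consider a deterministic, possibly complex, solution of (1) on $[0,k]$ with $x(0)=P(0)^{1/2}x_*$. Its *energy* is
$$\|x_*\|^2+\sum_{t=0}^{k-1}\|\Pi^{-1/2}[w(t);v(t)]\|^2.$$
Call it *silent* if $L_{\mathrm e}z(t)=0$ for $0\le t<k$. The next lemma is a form of the standard equivalence between Gaussian estimation and least squares [10].

**Lemma 1.** *$\mathcal E(L_{\mathrm e},\varphi,k)$ is the maximum of $|\varphi^{\mathrm T}x(k)|^2$ over silent solutions of energy at most $1$.*

*Proof.* Write $\varphi^{\mathrm T}x(k)=c^{\mathrm T}\omega$ and the stacked plaintext as $G\omega$, where $\omega$ is standard Gaussian. The conditional variance is the squared norm of the projection of $c$ onto $\ker G$. This equals $\max\{|c^{\mathrm T}\omega|^2:G\omega=0,\ \|\omega\|\le1\}$, over either real or complex $\omega$. ∎

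### A. Analytic design by detuning

**Lemma 2.** *Let $V\subseteq\mathbb C^n$ be a subspace with $L_{\mathrm e}CV=0$, and let $\xi(0),\dots,\xi(k)$ lie in the span of an unstable chain. All of these may depend on $k$. If*
$$\|\xi(0)\|^2+\sum_{t=0}^{k-1}\Big(\|\xi(t+1)-A\xi(t)\|^2+\operatorname{dist}(\xi(t),V)^2\Big)\lesssim1,\tag{3}$$
*then $1+\mathcal E(L_{\mathrm e},\varphi,k')\gtrsim|\varphi^{\mathrm T}\xi(k)|^2$, uniformly over $k'\ge k$.*

*Proof.* See Appendix A. ∎

Fix a chain $i\in\mathbb I(\varphi)$ with $r_i\ge1$. In this subsection, set $h=\min\{r_i,d\}$ and
$$\psi(s)\triangleq\psi_1+s\psi_2+\dots+s^{d-1}\psi_d.$$
For large $k$, select a subspace $V$ as follows.

**(a)** If $\rho>1$ and $h\ge j$, or if $\rho=1$ and $h=d$, take $V=\operatorname{span}(\psi_1,\dots,\psi_h)$. This is the exact hiding of [1].

**(b)** If $\rho>1$ and $h<j$, put $\varepsilon=\rho^{-k/d}$ and
$$H(s)=s^d+(-1)^h\varepsilon^d\big[(1+s/\lambda)^{-k}\bmod s^d\big].\tag{4}$$
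Since $k\varepsilon\to0$, the polynomial $\varepsilon^{-d}H(\varepsilon\zeta)$ tends to $\zeta^d+(-1)^h$. Hence $H$ has simple roots
$$s_a=\varepsilon\big(\mathrm e^{\mathrm i\pi(2a-h-1)/d}+o(1)\big),\qquad a=1,\dots,d.\tag{5}$$
Take $V=\operatorname{span}(\psi(s_1),\dots,\psi(s_h))$.

**(c)** If $\rho=1$ and $h<d$, take $V=\operatorname{span}\psi(\lambda d\ln k/k)$.

For real $\lambda$, each choice satisfies $V=\bar V$. In (b), this is because $H$ is real and $\bar s_a=s_{h+1-a}$ for $a\le h$. Thus $\dim(V+\bar V)\le r$ in every case. Choose an invertible $L_{\mathrm u}$ with
$$\ker L_{\mathrm e}=C(V+\bar V)\cap\mathbb R^m.\tag{6}$$

**Proposition 2.** *The $r$-design (6) satisfies $1+\mathcal E(L_{\mathrm e},\varphi,k')\gtrsim g(k;\rho,d,j,r_i)$, uniformly over $k'\ge k$.*

*Proof.* See Appendix B. ∎

### B. A converse for all designs

Fix an unstable chain, and now let $h=h_i$. Take any $r$-design and any silent solution of energy at most $1$. Let $\xi(t)\in\mathbb C^d$ collect the coordinates of $x(t)$ along the chain, and let $J$ be the Jordan block. With $\eta(-1)\triangleq\xi(0)$,
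$$\xi(t+1)=J\xi(t)+\eta(t),\qquad\sum_{t=-1}^{k-1}\|\eta(t)\|^2\lesssim1.\tag{7}$$
Write $\xi_d=\chi^{\mathrm T}x$ and $Q_d\triangleq\chi^{\mathrm T}BQB^{\mathrm T}\bar\chi$. Since $\chi^{\mathrm T}$ is a left eigenvector, stabilizability gives $Q_d>0$. The Cauchy–Schwarz inequality gives
$$\sum_{t=0}^{k-1}|\eta_d(t)|^2\le Q_d.\tag{8}$$
All bounds in this subsection are uniform over the design and the solution.

**Lemma 3.** *If $h<d$, there is a polynomial $q(s)=\sum_{a=0}^hq_as^a$ with $\|q\|=1$ such that*
$$y(t)\triangleq\sum_{a=0}^hq_a\xi_{a+1}(t)\quad\text{satisfies}\quad\sum_{t=0}^{k-n}|y(t)|^2\lesssim1.$$

*Proof.* See Appendix C. ∎

**Proposition 3.** *If $\rho>1$, or $h=0$, or $h\ge d$, then $|\xi_a(k)|^2\lesssim g(k;\rho,d,a,h)$ for $1\le a\le d$.*

*Proof.* See Appendix D. ∎

The remaining case reduces to an extremal problem for exponential sums. Let $\mathsf D(a,\ell)$ be the Delannoy number, that is, the coefficient of $\zeta^\ell$ in $(1+\zeta)^a/(1-\zeta)^{a+1}$. Define
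$$\kappa(h,\ell)\triangleq2\sum_{a=0}^{h-1}\mathsf D(a,\ell)^2,$$
so that $\kappa(h,0)=2h$. For a nonzero polynomial $p$, let $\mathbb X(p)$ be the span of the functions $\tau^b\mathrm e^{-\zeta\tau}$, where $\zeta$ is a root of $p$ of multiplicity greater than $b$.

**Lemma 4.** *Suppose $\deg p\le h$ and every root of $p$ has real part at least $\alpha>0$. Then every $u\in\mathbb X(p)$ satisfies*
$$\Big|\int_0^\infty\frac{\tau^\ell}{\ell!}u(\tau)\,d\tau\Big|^2\le\frac{\kappa(h,\ell)}{\alpha^{2\ell+1}}\|u\|_{L^2(0,\infty)}^2.$$
*For $p=(\zeta-\alpha)^h$, equality holds for some $u\neq0$.*

*Proof.* See Appendix E. ∎

**Proposition 4.** *If $\rho=1$ and $1\le h<d$, then for $1\le a\le d$ and $\ell=d-a$,*
$$|\xi_a(k)|^2\le\big(Q_d\,\kappa(h,\ell)+o(1)\big)\Big(\frac{k}{(d-h)\ln k}\Big)^{2\ell+1}.$$

*Proof.* See Appendix F. ∎

### C. The trade-off between budget and error

**Theorem 1.** *For the system (1), every $r\ge1$, and every protectable $\varphi$,*
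$$\max_{i\in\mathbb I(\varphi)}g(k;\rho_i,d_i,j_i,r_i)\ \lesssim\ 1+M_r(\varphi,k)\ \lesssim\ \max_{i\in\mathbb I(\varphi)}g(k;\rho_i,d_i,j_i,h_i).$$
*If the chains in $\mathbb I(\varphi)$ are regular, the two bounds have the same order.*

*Proof.* Proposition 2 gives the lower bound for each chain with $r_i\ge1$, and the bound is trivial when $r_i=0$.

For a solution of energy at most $1$, the coordinates along stable chains are $O(1)$. Therefore
$$\varphi^{\mathrm T}x(k)=\sum_{i\in\mathbb I(\varphi)}\sum_{a\ge j_i}(\varphi^{\mathrm T}\psi_{i,a})\,\xi_{i,a}(k)+O(1).\tag{9}$$
The upper bound follows from Lemma 1, Propositions 3 and 4, and the monotonicity of $g$ in the depth. The last claim follows from $h_i\le r_i$ and the monotonicity of $g$ in its last argument. ∎

**Corollary 1.** *For every protectable $\varphi$ and every finite level, some $2$-design keeps $\mathcal E(L_{\mathrm e},\varphi,k')$ above that level for all large $k'$. A $1$-design suffices if $\mathbb I(\varphi)$ contains a chain with a real eigenvalue.*

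*Proof.* Since $g\to\infty$ whenever $r_i\ge1$, apply Proposition 2 with a sufficiently large fixed $k$. ∎

**Corollary 2.** *If all unstable chains are regular, then*
$$1+\sup_{r\text{-designs}}\sum_{a=1}^n\mathcal E(L_{\mathrm e},e_a,k)\asymp\max_{i:\rho_i\ge1}g(k;\rho_i,d_i,1,r_i).$$

*Proof.* The supremum lies between $\max_aM_r(e_a,k)$ and $n\max_aM_r(e_a,k)$. Directions that are not protectable contribute $O(1)$ by (9). In each unstable chain, some $e_a$ has depth $1$. Now apply Theorem 1. ∎

**Remark 1.** These results are consistent with [1, Theorem 3]. Below the budget required for precise privacy, each fixed design has bounded directional MSE, but the bound is not uniform over designs. Theorem 1 measures how long it takes to reach a prescribed level.

**Remark 2.** The lower bound need not be tight without regularity. Let $A$ be a $3\times3$ Jordan block with eigenvalue $\rho>1$, and let $B=I$, $C=[e_1,e_3]^{\mathrm T}$, $\varphi=e_2$, and $r=1$. Encrypting the first output hides both $e_1$ and $e_2$. Lemma 2 with $\xi(t)=A^te_2$ then gives order $\rho^{2k}$, whereas the lower bound is $\rho^{4k/3}$.

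## IV. The Exact Constant for Integrator Chains

For a regular real chain on the unit circle, all budgets $1\le r<d$ give the same order. The value of an additional scalar appears in the leading constant.

**Theorem 2.** *Suppose $\mathbb I(\varphi)$ consists of one chain, with eigenvalue $1$, length $d$, and depth $j$. Suppose that no chain with eigenvalue $1$ is longer, and that $h=h_i<d$. Put $\ell=d-j$ and*
$$\Gamma_b(k)\triangleq Q_d\,(\varphi^{\mathrm T}\psi_j)^2\,\kappa(b,\ell)\Big(\frac{k}{(d-b)\ln k}\Big)^{2\ell+1}.$$
*Then $r\le h$ and*
$$(1-o(1))\,\Gamma_r(k)\le M_r(\varphi,k)\le(1+o(1))\,\Gamma_h(k).$$
*In particular, $M_r(\varphi,k)\sim\Gamma_r(k)$ if the chain is regular.*

*Proof.* The first $\min\{r,d\}$ chain vectors show that $h\ge\min\{r,d\}$, so $r\le h<d$.

*Upper bound.* This follows from Lemma 1, (9), and Proposition 4, since the terms with $a>j$ have lower order.

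*Lower bound.* Put $[w_0;v_0]=\Pi[B^{\mathrm T}\chi;0]/Q_d$. This real vector has energy $1/Q_d$ and satisfies $\chi^{\mathrm T}Bw_0=1$. Since the chain is a longest one, the minimal polynomial of $A-I$ can be scaled to the form $\mu(s)=s^d(1+O(s))$. Define the polynomial vectors
$$X(s)=\mu(s)\big((1+s)I-A\big)^{-1}Bw_0,\qquad Z(s)=CX(s)+v_0\mu(s).$$
Expanding the resolvent in the Jordan basis gives
$$\varphi^{\mathrm T}X(s)=(\varphi^{\mathrm T}\psi_j)\,s^{j-1}(1+O(s)).$$
Let $\Delta$ be the forward difference. For any scalar sequence $f$, the signals
$$x=X(\Delta)f,\qquad[w;v]=[w_0;v_0]\,\mu(\Delta)f,\qquad z=Z(\Delta)f\tag{10}$$
satisfy (1).

Fix $\alpha>d-r$ and let $\sigma=\ln k/k$. Take a unit-norm $u\in\mathbb X((\zeta-\alpha)^r)$ attaining equality in Lemma 4. Write $u=(-\partial_\tau)^d[p(\tau)\mathrm e^{-\alpha\tau}]$ with $\deg p<r$, and set
$$f_0(t)=\sigma^{1/2-d}\,p(\sigma(k-t))\,(1+\alpha\sigma)^{t-k}.$$
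Then $(\Delta-\alpha\sigma)^rf_0=0$. The operator $\Delta/\sigma$ replaces $p(\tau)$ by $[(1+\alpha\sigma)p(\tau-\sigma)-p(\tau)]/\sigma$. This tends to $\alpha p-p'$, which is the action of $-\partial_\tau$ on $p\,\mathrm e^{-\alpha\tau}$. Riemann sums and integration by parts therefore give
$$\sum_{t<k}|\mu(\Delta)f_0(t)|^2\to1,\qquad\sigma^{\ell+1/2}\varphi^{\mathrm T}X(\Delta)f_0(k)\to(\varphi^{\mathrm T}\psi_j)\int_0^\infty\frac{\tau^\ell}{\ell!}u\,d\tau.\tag{11}$$

It remains to start this solution from rest. Let $\Omega$ be a smooth function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Use $f(t)=\Omega(\sigma t)f_0(t)$ in (10). Then $x(0)=0$ for large $k$.

On $0\le\sigma t\le3$, each fixed derivative of $f$ with respect to $\sigma t$ is $O(\sigma^{1/2-d}k^{-\alpha}\ln^rk)$. Hence, for each fixed $b\ge0$,
$$\|\Delta^bf\|_{\ell^2[0,2/\sigma]}=O(\sigma^{b-d}k^{-\alpha}\ln^rk).$$
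Since $\alpha>d-r$, it follows that (11) also holds for $f$, and that $\|(\Delta-\alpha\sigma)^rf\|_{\ell^2}\to0$.

Choose an invertible $L_{\mathrm u}$ with
$$\ker L_{\mathrm e}=\operatorname{span}\{Z(\alpha\sigma),Z'(\alpha\sigma),\dots,Z^{(r-1)}(\alpha\sigma)\}.$$
This is an $r$-design. Taylor expansion gives $Z=Z_0+(s-\alpha\sigma)^rZ_1$, where $L_{\mathrm e}Z_0=0$ and $Z_1$ has bounded coefficients. Subtracting $Z_1(\Delta)(\Delta-\alpha\sigma)^rf$ from $v$ makes the solution silent. The correction tends to zero in $\ell^2$, so the energy tends to $1/Q_d$. By Lemma 1,
$$\liminf_{k\to\infty}\sigma^{2\ell+1}M_r(\varphi,k)\ge Q_d(\varphi^{\mathrm T}\psi_j)^2\kappa(r,\ell)\,\alpha^{-2\ell-1}.$$
Letting $\alpha\downarrow d-r$ completes the proof. ∎

**Remark 3.** Slowly growing silent solutions produce the most error per unit of energy. However, they must grow by a factor of about $k^{d-r}$ to emerge from the noise by time $k$. This balance produces both the logarithm and the factor $d-r$.

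## V. Examples

### A. A fully measured Jordan block

Let $A$ be a $d\times d$ Jordan block with real eigenvalue $\lambda\ge1$, and let $B=C=I$ and $\varphi=e_d$. Every proper invariant subspace is annihilated by $\varphi$, so precise privacy requires encrypting all $d$ measurements. For $1\le r<d$, Theorems 1 and 2 give
$$M_r(e_d,k)\asymp\lambda^{2kr/d}\quad(\lambda>1),\qquad M_r(e_d,k)\sim\frac{2r}{d-r}\,\frac{Q_{dd}\,k}{\ln k}\quad(\lambda=1).$$
Full encryption gives order $\lambda^{2k}$ in the first case and $Q_{dd}k+O(1)$ in the second. For $\lambda>1$, encrypting a fraction $r/d$ of the data thus yields exactly that fraction of the exponent.

### B. Target tracking system

The example in [1, Section V-B] has three axes, each a chain of length $3$ with eigenvalue $1$. Positions and accelerations are measured, and the confidential variable is the $z$-acceleration. With $\psi_3=\varphi=e_9$, one has $j=d=3$ and $Q_d=0.025$.

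Suppose an invariant subspace $V$ contains a vector $\beta$ with a nonzero acceleration. Then $C\beta$ and $C(A-I)^2\beta$ are independent, so precise privacy needs two encrypted scalars.

If instead $\dim CV\le1$, all accelerations vanish on $V$, so $(A-I)^2V=0$. Also, $\dim(V\cap\ker(A-I))\le1$, because $C$ is injective on positions. Hence $\dim V\le2$, with equality for $\operatorname{span}(\psi_1,\psi_2)$. Thus $h=2$ when $r=1$, and Theorem 2 gives
$$(0.025-o(1))\frac{k}{\ln k}\le M_1(e_9,k)\le(0.1+o(1))\frac{k}{\ln k}.$$
Encrypting all six measurements gives $0.025k+O(1)$. One scalar therefore comes within a logarithmic factor of full encryption at the target time, and this factor cannot be removed.

## VI. Conclusion

For regular chains, this paper determined the order of the largest directional MSE attainable at a given time by time-invariant partial encryption. It also found the leading constant in the integrator setting of Theorem 2. For other chains, the upper and lower bounds hold but need not agree. The results are asymptotic, and the effect of rounding the design matrices has not been analyzed.

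## Appendix

### A. The proof of Lemma 2

Put $\eta(-1)=\xi(0)$, $\eta(t)=\xi(t+1)-A\xi(t)$ for $0\le t<k$, and $\eta(t)=0$ for $t<-1$. By stabilizability, the chain lies in the reachable subspace. Hence there are fixed linear maps $K_a$ with $A^n\eta=\sum_{a=1}^nA^{n-a}BK_a\eta$ on its span.

Take $x(0)=0$ and $w(t)=\sum_{a=1}^nK_a\eta(t-a)$. When $t-1-\tau\ge n$, the term $\eta(\tau)$ contributes $A^{t-1-\tau}\eta(\tau)$ to both $x(t)$ and $\xi(t)$. So $x(t)-\xi(t)$ is a fixed linear function of $\eta(t-1),\dots,\eta(t-n)$.

Let $\xi_V(t)$ be the orthogonal projection of $\xi(t)$ onto $V$, and take $v(t)=C(\xi_V(t)-x(t))$. Then $z(t)\in CV$, so the solution is silent. By (3), its energy and $x(k)-\xi(k)$ are $O(1)$. It starts from zero, so it can be delayed by $k'-k$ steps. Lemma 1 gives the claim. ∎

### B. The proof of Proposition 2

In each case we apply Lemma 2.

*Case (a).* If $\rho>1$, take $\xi(t)=A^t\psi_h$. Then (3) holds and $|\varphi^{\mathrm T}\xi(k)|\asymp\rho^kk^{h-j}$.

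If $\rho=1$, take $\xi(0)=0$ and $\xi(t+1)=A\xi(t)+k^{-1/2}\lambda^t\psi_d$. Again (3) holds. The $a$th chain coordinate of $\xi(k)$ has modulus $k^{-1/2}\binom{k}{d-a+1}$, so $|\varphi^{\mathrm T}\xi(k)|\asymp k^{d-j+1/2}$.

*Case (b).* Use the identification
$$\sum_{a=1}^d\beta_a\psi_a\ \longleftrightarrow\ \beta(s)=\sum_{a=1}^d\beta_as^{d-a}.\tag{12}$$
Under it, $A$ acts as multiplication by $\lambda+s$ modulo $s^d$. Factor $H=qp$, where $q=\prod_{a\le h}(s-s_a)=\sum_lq_ls^l$.

For $1\le b\le d-h$, the coefficient of $s^{d-b}$ in $q\beta$ is $\sum_lq_l\beta_{b+l}$. These $d-h$ functionals vanish on the independent vectors $\psi(s_1),\dots,\psi(s_h)$. As $k\to\infty$, they converge to the coordinates $\beta_{h+1},\dots,\beta_d$. Their common kernel is therefore $V$, and
$$\operatorname{dist}(\beta,V)\lesssim\|q\beta\bmod s^d\|.$$

Take $\xi(t)=A^tp$. The vector $p$ is bounded, and (4) gives
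$$q\,\xi(t)\equiv(\lambda+s)^tH\equiv(-1)^h\varepsilon^d\lambda^k(\lambda+s)^{t-k}\pmod{s^d}.$$
Since $|\varepsilon^d\lambda^k|=1$ and $\rho>1$, the squared norms of these remainders have a bounded sum over $t<k$. Thus (3) holds.

Let $\nu=d-h$. By (5) and Gauss's binomial formula,
$$\varepsilon^{-\nu}p(\varepsilon\zeta)\to\prod_{a=1}^{\nu}\big(\zeta+\mathrm e^{\mathrm i\pi(2a-\nu-1)/d}\big)=\sum_{l=0}^{\nu}c_l\zeta^{\nu-l},\qquad c_l=\prod_{a=1}^l\frac{\sin((\nu-a+1)\pi/d)}{\sin(a\pi/d)}.$$
Every $c_l$ is positive because $\nu<d$. For $a\ge h$, the $a$th coordinate of $p$ in (12) is thus $p_a=\varepsilon^{a-h}(c_{a-h}+o(1))$. Since $k\varepsilon\to0$,
$$\xi_a(k)=\sum_{l=0}^{d-a}\binom kl\lambda^{k-l}p_{a+l}=\lambda^k\varepsilon^{a-h}(c_{a-h}+o(1)).$$
It follows that $|\varphi^{\mathrm T}\xi(k)|\asymp\rho^k\varepsilon^{j-h}$, as required.

*Case (c).* Put $\delta=d\ln k/k$ and
$$\xi(t)=\delta^{1/2-d}\big(\lambda(1+\delta)\big)^{t-k}\psi(\lambda\delta)\in V.$$
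The identity $A\psi(s)=(\lambda+s)\psi(s)-s^d\psi_d$ gives
$$\|\xi(t+1)-A\xi(t)\|^2=\delta(1+\delta)^{2(t-k)}\|\psi_d\|^2,$$
which has a bounded sum. Also $\xi(0)\to0$, since $(1+\delta)^{-k}\sim k^{-d}$. Thus (3) holds, and $|\varphi^{\mathrm T}\xi(k)|\asymp\delta^{-(d-j+1/2)}$. ∎

### C. The proof of Lemma 3

Fix a real matrix $\Theta$ whose rows form a basis of the row space of $C^{\mathrm T}R^{-1}$. It is injective on $\operatorname{im}C$. By (2), the space $\{f:\Theta^{\mathrm T}f\in\operatorname{im}L_{\mathrm e}^{\mathrm T}\}$ has codimension at most $r$. Let $F$ be the orthogonal projector onto this space. Silence implies $F\Theta z(t)=0$ for $t<k$.

Let $O_F=[F\Theta C;F\Theta CA;\dots;F\Theta CA^{n-1}]$. For $t\le k-n$, the vector $O_Fx(t)$ is a uniformly bounded linear function of the noises at times $t,\dots,t+n-1$.

Let $P_\lambda$ be the spectral projector onto the generalized eigenspace $G_\lambda$. Each $A^aP_\lambda$ is a fixed combination of $I,\dots,A^{n-1}$, so $\|O_FP_\lambda x\|\lesssim\|O_Fx\|$. Hence
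$$\sum_{t=0}^{k-n}\|O_FP_\lambda x(t)\|^2\lesssim1.\tag{13}$$

For any real orthogonal projector $F$ of nullity at most $r$, the space $V=G_\lambda\cap\ker O_F$ is invariant and satisfies $F\Theta C(V+\bar V)=0$. Therefore $\dim C(V+\bar V)\le r$, and so $\dim V\le h$. These projectors form a compact set. Consequently, the $\dim G_\lambda-h$ largest singular values of $O_F|_{G_\lambda}$ have a positive lower bound independent of $F$.

The corresponding singular vectors give a space of linear functionals $f$ on $G_\lambda$, of codimension $h$, for which $|f(x)|\lesssim\|f\|\,\|O_Fx\|$. This space has a nonzero intersection with the span of the $h+1$ coordinate functionals $\xi_1,\dots,\xi_{h+1}$. Normalize an element of the intersection and apply (13). ∎

### D. The proof of Proposition 3

If $h\ge d$, apply the Cauchy–Schwarz inequality to $\xi(k)=\sum_{t=0}^kJ^t\eta(k-1-t)$. Row $a$ of $J^t$ has norm $O(\rho^t(1+t)^{d-a})$, which gives the claim.

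Let $h<d$ and $K=k-n$. By (7),
$$\xi_a(k)=\lambda^n\xi_a(K)+O\Big(1+\sum_{b>a}|\xi_b(K)|\Big),\tag{14}$$
so it suffices to prove the bounds at time $K$.

If $h=0$, Lemma 3 bounds $\xi_1(t)$ for $t\le K$. The relation $\xi_{a+1}(t)=\xi_a(t+1)-\lambda\xi_a(t)-\eta_a(t)$ then bounds $\xi(K-d+1)$, and hence $\xi(K)$.

Now let $\rho>1$ and $1\le h<d$. Put $\beta=\xi(K)$, $p=J^{-K}\beta$, and $\varepsilon=\rho^{-K/d}$. Since $\sum_{l\ge0}\|J^{-l}\|<\infty$, (7) gives $J^{-l}\beta=\xi(K-l)+O(1)$ uniformly for $0\le l\le K$. In particular, $p=O(1)$.

By Lemma 3, the functional defining $y$ is $O(1)$ on $J^{-l}\beta$ for $0\le l<d$. These $d$ powers of $J^{-1}$ span all polynomials in $J$. So the functional is also $O(1)$ on each $(J-\lambda I)^l\beta$. Under (12), this says that $\|q\beta\bmod s^d\|=O(1)$. Moreover,
$$qp\equiv(\lambda+s)^{-K}q\beta\pmod{s^d}.$$
The coefficient of $s^l$ in $qp$ is therefore $O(\varepsilon^dK^l)$ for $l<d$. It is $O(1)$ for $l\ge d$, since $q$ and $p$ are bounded. As $K\varepsilon\to0$, we obtain
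$$\|q(\varepsilon\zeta)\,p(\varepsilon\zeta)\|\lesssim\varepsilon^d.$$

For polynomials of bounded degree, compactness gives $\|f_1f_2\|\gtrsim\|f_1\|\|f_2\|$. Since $\|q(\varepsilon\zeta)\|\ge\varepsilon^h$, it follows that $\|p(\varepsilon\zeta)\|\lesssim\varepsilon^{d-h}$. Together with $p=O(1)$, this yields $|p_a|\lesssim\min\{1,\varepsilon^{a-h}\}$. Hence
$$|\beta_a|\lesssim\rho^K\sum_{l=0}^{d-a}K^l|p_{a+l}|\lesssim\begin{cases}\rho^KK^{h-a},&a\le h,\\\rho^K\varepsilon^{a-h},&a>h.\end{cases}$$
This is the claimed bound. ∎

### E. The proof of Lemma 4

List the roots of $p$ with multiplicity as $\alpha_0,\alpha_1,\dots$. The space $\mathbb X(p)$ has the orthonormal Takenaka–Malmquist basis [11], whose elements $u_a$ have Laplace transforms
$$\Phi_a(\zeta)=\frac{\sqrt{2\operatorname{Re}\alpha_a}}{\alpha_a+\zeta}\prod_{b<a}\frac{\bar\alpha_b-\zeta}{\alpha_b+\zeta}.$$
The moment $\int_0^\infty\tau^\ell u_a\,d\tau/\ell!$ is the coefficient of $\zeta^\ell$ in $\Phi_a(-\zeta)$. We have
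$$\frac{\bar\alpha_b+\zeta}{\alpha_b-\zeta}=\frac{\bar\alpha_b}{\alpha_b}+\sum_{l\ge1}\frac{2\operatorname{Re}\alpha_b}{\alpha_b^{l+1}}\zeta^l.$$
Since $|\alpha_b|\ge\operatorname{Re}\alpha_b\ge\alpha$, these coefficients are dominated in modulus by those of $(\alpha+\zeta)/(\alpha-\zeta)$. Likewise, the coefficients of $\sqrt{2\operatorname{Re}\alpha_a}/(\alpha_a-\zeta)$ are dominated by those of $\sqrt{2\alpha}/(\alpha-\zeta)$.

The moment of $u_a$ therefore has modulus at most $\sqrt2\,\alpha^{-\ell-1/2}\mathsf D(a,\ell)$, with equality when all roots equal $\alpha$. The Cauchy–Schwarz inequality and its equality case give both claims. ∎

### F. The proof of Proposition 4

Replacing $\xi_a(t)$ by $\lambda^{-t-a}\xi_a(t)$ reduces the problem to $\lambda=1$. This changes only the phases of $\eta_a$, $q_a$, and $y$. By (14), we may work at time $K=k-n$. Put $\sigma=\ln K/K$.

Take any sequence of horizons tending to infinity, with arbitrary designs and solutions. It suffices to find a subsequence along which $\sigma^{\ell+1/2}\xi_a(K)$ converges to a number of squared modulus at most $Q_d\kappa(h,\ell)(d-h)^{-2\ell-1}$.

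*Step 1: Limits.* Extend $\eta$ by zero outside $[-1,k-1]$. The functions
$$u_K(\tau)=\sigma^{-1/2}\eta_d(K-1-\lfloor\tau/\sigma\rfloor)$$
are bounded in $L^2(0,\infty)$. Pass to a subsequence with weak limit $u$. The sample $\eta_d(-1)$ is located at $\tau\ge\ln K$ and does not affect this limit. So (8) gives $\|u\|^2\le Q_d$.

Let $\gamma=\|q(\sigma\zeta)\|\ge\sigma^h$ and $\tilde q(\zeta)=q(\sigma\zeta)/\gamma$. Along a further subsequence, $\tilde q$ converges to a nonzero polynomial. Factor $\tilde q=q_-q_+$, where the monic factor $q_-$ collects the roots that converge to finite points with real part less than $d-h$. Then $q_-$ converges. The factor $q_+$ converges to a nonzero polynomial $q_*$ of degree at most $h$, all of whose roots have real part at least $d-h$.

*Step 2: Scaled filters.* Rational functions of $\Delta$ act on sequences that vanish for sufficiently negative times, by expansion in powers of the delay $(1+\Delta)^{-1}$. For a strictly proper rational function $f$ and a scalar sequence $\omega$, define
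$$T_f\omega\triangleq\sigma^{-1/2}\big(f(\Delta/\sigma)\omega\big)(K)=\sigma^{1/2}\sum_{t\ge0}\omega(K-1-t)\,\frac1{2\pi\mathrm i}\oint f(\zeta)(1+\sigma\zeta)^t\,d\zeta,$$
where the contour encloses all poles. We use two facts, in which $f$ may depend on $K$.

(i) Suppose $f$ is uniformly bounded on a fixed contour that encloses its poles and lies in $\operatorname{Re}\zeta\le\theta$, where $\theta>0$. If $\omega$ vanishes before time $-1$, then
$$|T_f\omega|\lesssim K^\theta\sqrt{\ln K}\,\|\omega\|_{\ell^2[-1,K-1]}.$$
This follows from Cauchy–Schwarz, since $|1+\sigma\zeta|^t\lesssim K^\theta$ on the contour for $t\le K$.

(ii) Suppose $f$ has a fixed denominator $(1+\zeta)^N$ and its numerator converges, so that $f\to f_*$. Then $T_f\eta_d\to\int_0^\infty\check f_*u\,d\tau$, where $\check f_*$ is the inverse Laplace transform. Indeed, on the contour $|\zeta+1|=1/2$ we have $|1+\sigma\zeta|\le1-\sigma/2$. By dominated convergence, the normalized contour integral with $t=\lfloor\tau/\sigma\rfloor$ converges to $\check f_*$ in $L^2$.

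*Step 3: Consequence of silence.* Extend $\xi$ and $y$ by zero to negative times. By (7),
$$\xi_a=\sum_{b=a}^d\Delta^{a-1-b}\eta_b,\qquad y=\sum_{b=1}^dq^{[b]}(\Delta)\Delta^{-b}\eta_b,\tag{15}$$
where $q^{[b]}$ keeps the terms of degree less than $b$.

Let $p$ be a polynomial of bounded degree with bounded coefficients. Fix $N>\deg p+h$ and put $G=p/(q_-(1+\zeta)^N)$. Applying $T_G$ to the second identity in (15) gives
$$T_{G\tilde q\zeta^{-d}}\,\eta_d=\frac{\sigma^d}{\gamma}T_Gy-\sum_{b<d}\sigma^{d-b}\,T_{G\tilde q^{[b]}\zeta^{-b}}\,\eta_b.$$
The term in $y$ and the terms with $b\le h$ have prefactors at most $\sigma^{d-h}$. Their poles lie at $0$, $-1$, and the roots of $q_-$, so (i) applies with some $\theta<d-h$. By (7) and Lemma 3, these terms tend to zero.

For $h<b<d$, we have $\tilde q^{[b]}=\tilde q$, so $q_-$ cancels. These terms tend to zero by (i) with $\theta=1/2$. Thus
$$T_f\eta_d\to0\qquad\text{for}\quad f=\frac{p\,q_+}{\zeta^d(1+\zeta)^N}.\tag{16}$$

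*Step 4: The limit is an exponential sum.* The function $\hat u(\zeta)=\int_0^\infty\mathrm e^{\zeta\tau}u(\tau)\,d\tau$ is analytic for $\operatorname{Re}\zeta<0$. Take $p=\zeta^d$ in (16) and use (ii). For all large $N$,
$$\oint_{|\zeta+1|=1/2}\frac{q_*(\zeta)\hat u(\zeta)}{(1+\zeta)^N}\,d\zeta=0.$$
Hence $q_*\hat u$ is a polynomial. Since $\hat u(\zeta)\to0$ as $\zeta\to-\infty$, the function $\hat u$ is strictly proper with denominator $q_*$. Therefore $u\in\mathbb X(q_*)$.

*Step 5: The terminal state.* The first identity in (15), together with (i) for $\theta=1/2$, gives
$$\sigma^{\ell+1/2}\xi_a(K)=T_{\zeta^{-\ell-1}}\eta_d+o(1).$$
Fix $N=2d$. Let $p_0$ be the Taylor polynomial of degree $\ell$ of $(1+\zeta)^N/q_+$ at $0$. It converges because $q_*(0)\ne0$. By (16) with $p=\zeta^{d-\ell-1}p_0$, we may replace $\zeta^{-\ell-1}$ in the last display by
$$f=\zeta^{-\ell-1}\Big(1-\frac{p_0\,q_+}{(1+\zeta)^N}\Big).$$
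This function has no pole at $0$, so (ii) applies. Its limit $f_*$ agrees with $\zeta^{-\ell-1}$ at the roots of $q_*$, counted with multiplicity. Since $u\in\mathbb X(q_*)$,
$$\sigma^{\ell+1/2}\xi_a(K)\to\int_0^\infty\check f_*u\,d\tau=\int_0^\infty\frac{\tau^\ell}{\ell!}u\,d\tau.$$
Lemma 4 with $\alpha=d-h$ and $\|u\|^2\le Q_d$ gives the required bound. ∎
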